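# The round complexity of decomposition methods for constrained convex optimization with small blocks

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the number of parallel rounds needed to solve a linearly coupled convex program with $N$ blocks of dimension at most $d$. Proximity smoothing takes $O(1/\varepsilon)$ iterations, and barrier smoothing takes $O(\sqrt{Nd}\log(N/\varepsilon))$. We prove that the better of the two is nearly optimal even for blocks of constant size: every randomized method needs $\min\{1/\varepsilon,\sqrt N\}^{1-O(1/d)}$ rounds. This holds for linear programs with equality coupling, even if the coordinator knows the coupling matrix and has unlimited computing power, and the blocks send arbitrary messages of polynomial length. We also show that the loss in the exponent is real. For fixed $d$, a deterministic proximal method needs only $O(N^{1/2-1/(4d+6)}\log^4(N/\varepsilon))$ rounds, without smoothness, strong convexity or an error bound. The round complexity at high accuracy is therefore $N^{1/2-\Theta(1/d)}$.

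**Keywords:** Separable convex minimization; decomposition; lower complexity bounds; barrier smoothing; pointer chasing; parallel and distributed computation.

## 1 Introduction

We consider the decomposable form of the constrained template of Tran-Dinh and Cevher [18]:

$$f^\star:=\min\Big\{f(x):=\sum_{i=1}^N f_i(x_i)\;:\;Ax-b\in\mathcal K,\ \ x_i\in\mathcal X_i\subseteq\mathbb R^{n_i}\Big\},\qquad n_i\le d. \tag{1}$$

The functions $f_i$ and the sets $\mathcal X_i$ and $\mathcal K$ are closed and convex. In a decomposition method, a coordinator knows $(A,b,\mathcal K)$ and agent $i$ holds $(f_i,\mathcal X_i)$. In each round, all agents answer one query in parallel.

The framework of [18] seeks optimal methods that exploit two structures, decomposability and tractable proximal operators. Its notion of optimality, however, comes from black-box lower bounds that ignore decomposability. This leaves a basic question: "How many rounds does decomposition need when the blocks are small?"

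### 1.1 The role of the block size

Two ways of smoothing (1) are distinguished in [18]. Proximity smoothing gives $O(1/\varepsilon)$ iterations [18,19]. Barrier smoothing gives $O(\sqrt{Nd}\log(N/\varepsilon))$ path-following iterations [11,13].

Neither bound is obviously tight for small $d$. A single block can be solved with $O(d\log(1/\varepsilon))$ oracle calls. Dong et al. [4] showed that nearly the same number per block suffices on average for coupled blocks, when the calls are made one after another. One might hope that these calls can be arranged in polylogarithmically many rounds. We show that they cannot.

### 1.2 Towards optimal decomposition methods

Let $\mathcal R(N,d,\varepsilon)$ be the least number of rounds of proximal calls that suffices for every normalized instance of (1) (*cf.* Section 2). We prove that, for an absolute constant $C$, every fixed $d\ge C$, all large $N$ and all $\varepsilon\le N^{-1/2}$,

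$$N^{\frac12-\frac Cd}\ \le\ \mathcal R(N,d,\varepsilon)\ \le\ C_d\,N^{\frac12-\frac1{4d+6}}\log^4(N/\varepsilon). \tag{2}$$

Thus the exponent $1/2$ of path-following can be lowered for each fixed block size. It cannot be lowered once the block size tends to infinity, however slowly.

### 1.3 Existing bounds for (1) and their limitations

**Limitation 1: *Lower bounds do not isolate decomposition.*** The bounds of Ouyang and Xu [15] charge for products with $A$, so they do not apply to a coordinator that knows $A$. The parallel lower bounds of Nemirovski [12] and Bubeck et al. [2] hide dense vectors in a single high-dimensional function. The bounds of Deza et al. [3] concern methods that follow the central path. Those of Grigoriadis and Khachiyan [6] concern classes of price-directive methods.

**Limitation 2: *Upper bounds are sequential or need extra structure.*** The results of [4,5] control the total number of calls or bits. As noted in [4], universal barriers give $\widetilde O(\sqrt{Nd})$ iterations for general blocks. To our knowledge, this is the best previous dependence on $N$ at high accuracy. Polylogarithmic iteration counts are known for scalar blocks when $A$ has small subdeterminants [8], and for decomposable submodular minimization [1].

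### 1.4 Our contributions

(a) We prove the lower bound $\min\{1/\varepsilon,\sqrt N\}^{1-O(1/d)}$ for linear programs with $\mathcal K=\{0\}$ (Theorem 2).

(b) The bound covers arbitrary messages of polynomial length. Exchanging barrier Hessians, bundles or columns therefore does not circumvent it.

(c) We give a method whose exponent in $N$ is below $1/2$ for every fixed $d$, with polylogarithmic dependence on $1/\varepsilon$ (Theorem 1).

The lower bound is a reduction from pointer chasing [14]. Its main ingredient is a hierarchy of hash functions, in the spirit of tree codes [16], that fits $T$ pointer steps into about $T^2$ small blocks. Linear inequalities are obtained by the lifting ideas of Sherali and Adams [17] and Yannakakis [21]. The algorithm builds on the combination of cutting planes and barriers in [20,4], and on raising the weights of troublesome blocks as in [10].

*Remark 1* The constants multiplying $1/d$ in (2) do not match, and the lower bound is informative only for large constant $d$. The upper bound counts rounds only: the coordinator solves its convex master problems exactly, and $C_d$ is exponential in $d$.

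### 1.5 Paper organization

Section 2 fixes the model. Section 3 presents the algorithm. Section 4 constructs the hard instances, and Section 5 derives the lower bound. Longer proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for its unit ball. A convex body $U$ has support function $s_U$ and polar $U^\circ$. If $U$ is symmetric, then $\|\cdot\|_U$ is the norm with unit ball $U$. For $z\in\mathbb R^D$, we put $\hat z:=(1,z)$. The indicator of $\mathcal X_i$ is absorbed into $f_i$.

### 2.2 The computational model

**Assumption A.1** *There are $x^\star$ and $y^\star$ with $-A^Ty^\star\in\partial f(x^\star)$ and $y^\star\in\mathcal N_{\mathcal K}(Ax^\star-b)$. The problem is scaled so that $\|A\|,\|x^\star\|,\|y^\star\|\le1$.*

**Definition 1** For $\varepsilon\in(0,1]$, a point $x\in\prod_i\mathcal X_i$ is an *$\varepsilon$-solution* if $|f(x)-f^\star|\le\varepsilon$ and $\operatorname{dist}(Ax-b,\mathcal K)\le\varepsilon$.

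In a round of a *proximal method*, the coordinator sends $(\gamma_i,u_i)$ to each agent. It receives $\operatorname{prox}_{\gamma_if_i}(u_i)$ and the value of $f_i$ there. In a round of an *$S$-bit protocol*, the queries are unrestricted, and each agent replies with any $S$ bits. Computation is free in both models. Randomized methods must succeed with probability at least $2/3$ on every instance.

### 2.3 Three known results

**(F1) The universal barrier** [13,9]. For a convex body $Q\subset\mathbb R^D$, the function

$$\phi_Q(z):=\ln\frac{\operatorname{vol}((Q-z)^\circ)}{\operatorname{vol}(\mathbb B/6)}$$

is a $D$-self-concordant barrier. Let $\|\cdot\|_z$ be its Hessian norm. Then $|\langle\nabla\phi_Q(z),u\rangle|\le\sqrt D\|u\|_z$. If $\|z'-z\|_z<1$, then $z'\in\operatorname{int}Q$ and $\|u\|_{z'}\ge(1-\|z'-z\|_z)\|u\|_z$.

By the definition, $0\le\phi_Q(z)\le D\ln(6/\eta)$ whenever $z+\eta\mathbb B\subseteq Q\subseteq3\mathbb B$, and shrinking $Q$ increases $\phi_Q$.

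**(F2) Centroid cuts** [7]. A halfspace that excludes the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

**(F3) Pointer chasing** [14]; see also [22]. Alice and Bob hold maps $g_A$ and $g_B$ from an $M$-element set to itself. From a fixed $\sigma_0$, let $\sigma_{t+1}:=g_t(\sigma_t)$, where $g_t:=g_A$ for even $t$ and $g_t:=g_B$ for odd $t$. A public-coin protocol that uses fewer than $T$ messages and finds $\sigma_T$ with probability $2/3$ sends $\Omega(M/T^2-T\log M)$ bits. In particular, it sends at least $\sqrt M$ bits if $M\ge T^8$ and $T$ is large.

## 3 The reweighted barrier decomposition method

In this section and its proofs, the constants in $O(\cdot)$ depend on $d$ only.

### 3.1 Reduction to a feasibility problem

Let $D:=d+1$. We work with the following problem.

> **(FP)** A compact convex set $V\subset(\mathbb R^D)^N$ is known. Convex bodies $Z_i\subseteq3\mathbb B$ are given by separation oracles. Some $z^\star\in V$ satisfies $z_i^\star+\eta\mathbb B\subseteq Z_i$ for all $i$. Find $z\in V$ with $\operatorname{dist}(z_i,Z_i)\le2\eta$ for all $i$.

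A separation oracle either confirms membership or returns a *cut*: a closed halfspace that contains $Z_i$ and excludes the query. The next lemma is proved in Appendix A.1.

**Lemma 1** *Let $\eta:=\varepsilon^2/(315N)$. If (FP) can be solved in $R$ parallel rounds, then an $\varepsilon$-solution of (1) can be found in $O((R+1)\log(1/\eta))$ proximal rounds.*

We fix the parameters

$$\Lambda:=\ln\frac{6N}\eta,\quad \tau:=\frac{2^{-D}}{36},\quad \alpha:=\frac{\tau^2}{384(3D+1)\Lambda},\quad \delta:=N^{-\frac1{2D+1}},\quad T:=\Big\lceil20\sqrt{\delta N\Lambda/\alpha^3}\Big\rceil. \tag{3}$$

A *slack function* of $Z_i$ is a function $F(z)=s_{Z_i}(v)-\langle v,z\rangle$ with $\|v\|=1$. We identify it with the vector $F\in\mathbb R^{D+1}$ satisfying $F(z)=\langle F,\hat z\rangle$. The goal in (FP) is to have $F(z_i)\ge-2\eta$ for every slack function of every $Z_i$.

### 3.2 Learning the blocks

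The method runs in epochs. Each epoch starts with symmetric convex bodies $U_i\subset\mathbb R^{D+1}$ such that

$$\sum_{i=1}^N\|\hat z_i^\star\|_{U_i}\le N. \tag{4}$$

It first learns each block to relative accuracy $\delta$ in this geometry (*cf.* Appendix A.2).

**Lemma 2** *With $O(\delta^{-D}\Lambda^2)$ calls, one finds a convex body $Q_i$ with $Z_i\subseteq Q_i\subseteq3\mathbb B$ and the following property. If $1\le\lambda\le2N$, $\|\hat y\|_{U_i}\le2\lambda$ and $y+\frac\eta2\mathbb B\subseteq Q_i$, then every slack function $F$ of $Z_i$ satisfies*

$$F(y)\ge-8\delta\lambda\,s_{U_i}(F)-\eta .$$

### 3.3 The algorithmic template

Given outer bodies $Q_i$ and weights $w_i\ge1$, the coordinator solves

$$\begin{aligned}\min_{\lambda,z}\quad&\sum_{i=1}^N\big[\lambda_i\phi_{Q_i}(z_i)+(2D+1)\lambda_i\ln\lambda_i\big]\\ \text{s.t.}\quad&z\in V,\quad \sum_i\|\hat z_i\|_{U_i}\le N,\quad z_i+\eta\mathbb B\subseteq Q_i,\quad \lambda_i\ge\max\{w_i,\|\hat z_i\|_{U_i}\}.\end{aligned} \tag{5}$$

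Appendix A.3 shows that this problem is convex. At iteration $t$, we denote its solution by $(\lambda^t,z^t)$ and the Hessian norm of $\phi_{Q_i}$ at $z_i^t$ by $\|\cdot\|_{i,t}$. We also put

$$Y_i^t:=\big\{u:\|u\|_{i,t}\le\tau/\sqrt D,\ \|(0,u)\|_{U_i}\le1\big\},\qquad W_i^t:=[-1,1]\,\hat z_i^t+\{0\}\times Y_i^t .$$

---

**Algorithm 1** (*Reweighted barrier decomposition*)

**Initialization:** Set $U_i:=4\mathbb B$ for all $i$, and $E:=\lceil\log_2(1/\eta)\rceil$.

**For** $k=1$ **to** $E$, **perform:**

1. Compute the bodies $Q_i$ of Lemma 2 *in parallel*, and set $w_i:=1$.
2. For $t=1,\dots,T$:
   - Solve (5).
   - For all $i$ *in parallel*, query the $2D$ points $z_i^t\pm\tau e_j$, where $e_1,\dots,e_D$ is orthonormal for $\|\cdot\|_{i,t}$. Let $J_t$ be the set of blocks that return a cut.
   - For $i\in J_t$, intersect $Q_i$ with the cuts and set $w_i:=w_i+\alpha\lambda_i^t$.
3. Call $t$ *good* if $\sum_{i\in J_t}\lambda_i^t\le2N/(\alpha T)$. Let $\bar z^k$ be the average of $z^t$ over the good $t$.
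4. Replace $U_i$ by $U_i^+$, defined as $1/\alpha$ times the Minkowski average of $W_i^t$ over the good $t$.

**End for**

**Output:** $z:=\sum_k2^k\bar z^k\big/\sum_k2^k$.

---

### 3.4 Convergence analysis

The weights limit both how often a block is cut and how large it is when this happens (*cf.* Appendix A.3).

**Lemma 3** *Suppose that (4) holds at the start of an epoch. Then all its master problems are feasible, and:*

(a) *$\sum_t\sum_{i\in J_t}\lambda_i^t\le N/\alpha$, and $\lambda_i^t\le2N$ for all $i,t$;*

(b) *each block belongs to at most $2\Lambda/\alpha$ of the sets $J_t$;*

(c) *$\sum_i\|\hat z_i^\star\|_{W_i^t}\le N/\alpha$ for all $t$.*

These estimates give a contraction from one epoch to the next.

**Lemma 4** *If (4) holds at the start of epoch $k$, then it also holds for the bodies $U_i^+$. Moreover, every slack function $F$ of $Z_i$ satisfies*

$$s_{U_i^+}(F)\le\tfrac12s_{U_i}(F)+\alpha^{-1}\big(2F(\bar z_i^k)+3\eta\big). \tag{6}$$

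*Proof* By Lemma 3(a), at least $T/2$ iterations are good. The norm of a fixed vector with respect to a Minkowski average is at most the harmonic mean of its individual norms, hence at most their arithmetic mean. Lemma 3(c) therefore gives (4) for $U_i^+$.

Next we bound $F$ on $z_i^t+Y_i^t$. If $i\notin J_t$, this set lies in the convex hull of the queried points, so $F\ge0$ on it. Put $\xi_t:=0$ in this case.

If $i\in J_t$, let $y=z_i^t+u$ with $u\in Y_i^t$. Then $\|\hat y\|_{U_i}\le2\lambda_i^t$. Before the new cuts are added, (F1) gives

$$y+\tfrac\eta2\mathbb B=\tfrac12(z_i^t+2u)+\tfrac12(z_i^t+\eta\mathbb B)\subseteq Q_i .$$

Lemma 2 gives $F(y)\ge-\xi_t$, where $\xi_t:=8\delta\lambda_i^ts_{U_i}(F)+\eta$.

In both cases $s_{Y_i^t}(v)\le F(z_i^t)+\xi_t$, where $v$ is the unit vector defining $F$. Hence

$$s_{W_i^t}(F)=|F(z_i^t)|+s_{Y_i^t}(v)\le2F(z_i^t)+3\xi_t .$$

By Lemma 3(b) and the definition of a good iteration, the average of $\xi_t$ over the good $t$ is at most

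$$\eta+8\delta\,s_{U_i}(F)\cdot\frac2T\cdot\frac{2\Lambda}\alpha\cdot\frac{2N}{\alpha T}\le\eta+\frac\alpha6s_{U_i}(F).$$

Averaging and dividing by $\alpha$ proves (6). □

**Theorem 1** *Under Assumption A.1, a deterministic proximal method finds an $\varepsilon$-solution of (1) in $O\big(N^{\frac12-\frac1{4d+6}}\log^4(2N/\varepsilon)\big)$ rounds.*

*Proof* Condition (4) holds initially, since $\|\hat z_i^\star\|\le\sqrt{10}$. The initial value of $s_{U_i}(F)$ is at most $4\sqrt{10}<13$. Multiplying (6) by $2^k$ and summing gives

$$-13\le\alpha^{-1}\Big(\sum_k2^k\Big)\big(2F(z_i)+3\eta\big).$$

Since $13\alpha\le1$ and $2^E\ge1/\eta$, we get $F(z_i)\ge-2\eta$. Also $z\in V$, so Algorithm 1 solves (FP).

Each of the $O(\Lambda)$ epochs takes $O(\Lambda^2(\delta^{-D}+\sqrt{\delta N}))=O(\Lambda^2N^{D/(2D+1)})$ rounds. Lemma 1 completes the proof. □

## 4 A hard family of linear programs

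In this section and its proofs, the constants in $O(\cdot)$ are absolute.

We encode a pointer path $\sigma_0,\dots,\sigma_T$ as a feasible point. The difficulty is that a convex program also admits mixtures of paths. When a wrong path shares a block with the true path, it creates slack there, and more mass can leave the true path. This error can grow geometrically.

Hashing the paths to different blocks reduces the sharing. With a separate hash at each step, however, a wrong path can choose to collide at every step. We therefore let each key also determine part of the block address for a whole interval of later steps.

### 4.1 Keys and hash functions

Fix integers $r\ge2$ and $c\ge8$. Put $k:=cr^2$, $\ell:=cr^3$ and $p:=8c+12$. Let $q\ge k^\ell$ be a prime that is sufficiently large in terms of $r$ and $c$. Set

$$B:=q^\ell,\qquad T:=B^r,\qquad M:=q^{k^2}=T^c,\qquad \Gamma:=B^{2c+1},\qquad\beta:=q^k/B\le B^{-1/2}.$$

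A *key* is a polynomial $\sigma\in\mathbb F_q[X,Y]$ of degree less than $k$ in each variable. There are $M$ keys. The *symbols* of $\sigma$ are the values $\sigma(a,y)$ with $a\in\{1,\dots,\ell\}$ and $y\in\mathbb F_q$. We identify $\{0,\dots,B-1\}$ with $\mathbb F_q^\ell$ and define $B$ hash functions, each with $B$ possible values:

$$h_j(\sigma):=\big(\sigma(1,j_1),\dots,\sigma(\ell,j_\ell)\big),\qquad j\in\mathbb F_q^\ell .$$

The $k^2$ symbols with $a,y\in\{1,\dots,k\}$ determine $\sigma$. Split them into $r$ groups of $c\ell$ symbols, and read each group as an integer in base $q$. This gives an injection $\iota$ of the keys into $\{0,\dots,B^c-1\}^r$. The function $\rho(\sigma,\theta):=\|\iota\sigma-\iota\theta\|^2$ takes values in $[1,\Gamma]$ when $\sigma\ne\theta$.

Define

$$v(\sigma,\sigma'):=\big(1,\ \iota\sigma,\ \|\iota\sigma\|^2,\ \iota\sigma',\ \|\iota\sigma'\|^2\big)\in\mathbb R^{2r+3}.$$

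Expanding the squares gives linear forms $\varphi_{\theta,\theta'}$, with integer coefficients of size $B^{O(c)}$, such that

$$\varphi_{\theta,\theta'}(v(\sigma,\sigma'))=\Gamma\rho(\sigma,\theta)-\rho(\sigma',\theta').$$

A map $g$ on the keys defines the polyhedral cone

$$\mathcal C_g:=\{x:\varphi_{\theta,g(\theta)}(x)\ge0\ \text{ for all keys }\theta\}.$$

This cone contains $v(\sigma,g(\sigma))$ for every key $\sigma$.

### 4.2 Addresses and blocks

A *path* is any sequence of keys $\pi=(\sigma_0,\dots,\sigma_T)$. Divide $[0,T]$ recursively into $B$ equal parts, down to unit intervals. This gives a tree of height $r$.

An interval $I=[t,t+B^l]$ of height $l\ge1$ has children $I^0,\dots,I^{B-1}$. Its *boundary keys* are the $B+1$ keys at their endpoints. The boundary keys of a leaf $[t,t+1]$ are $\sigma_t$ and $\sigma_{t+1}$.

Each path assigns an *address* to each interval. The root has the empty address, and

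$$\operatorname{ad}_{I^j}(\pi):=\big(\operatorname{ad}_I(\pi),\,h_j(\sigma_t)\big)\qquad\text{for } I=[t,t+B^l]. \tag{7}$$

There are at most $2T$ intervals, and each has at most $T$ possible addresses.

A *local event* of $I$ is a condition on paths that prescribes the values of at most $4p\ell$ symbols, taken from at most three boundary keys of $I$. Each interval has at most $(B+1)^3(3\ell q^2+1)^{4p\ell}=B^{O(c)}$ local events.

Let $g_A,g_B$ be an input of (F3) on the set of keys, with $\sigma_0=0$. We define the blocks together with a vector $x^\pi$ for each path.

*Private blocks.* There is one for each leaf $[t,t+1]$, each of its addresses, each tuple $(j^1,\dots,j^p)$ of hash indices, and each tuple of $p$ hash values. Its set is $\mathcal C_{g_t}$. The entry of $x^\pi$ is $v(\sigma_t,\sigma_{t+1})$ if $\pi$ has that address and $h_{j^1}(\sigma_t),\dots,h_{j^p}(\sigma_t)$ are those values. Otherwise the entry is zero.

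*Public blocks.* There is one for each interval, each of its addresses, and each of its local events. Its set is $\mathbb R_+$. The entry of $x^\pi$ is $1$ if $\pi$ has that address and satisfies that event. Otherwise it is $0$.

There are at most $T^2B^{O(c)}$ blocks. Each path uses one address per interval, so $\|x^\pi\|\le\bar R$ for some $\bar R=\sqrt TB^{O(c)}$ independent of $\pi$.

Let $\mathcal A$ be the affine hull of $\{x^\pi:\sigma_0=0\}$. Choose $A$ with orthonormal rows, and $b$, so that $\{x:Ax=b\}=\mathcal A/\bar R$. These data do not depend on $g_A$ or $g_B$. Take $\mathcal K=\{0\}$ and $f_i=0$ on $\mathcal X_i$.

Let $\pi^\star=(\sigma_t^\star)$ be the true pointer path. Then Assumption A.1 holds with $x^\star=x^{\pi^\star}/\bar R$ and $y^\star=0$.

### 4.3 A dual certificate

For functions on paths, write $\phi\preceq\psi$ if $\psi-\phi$ is a nonnegative combination of indicators of local events of the interval under discussion. The *degree* of such an inequality is the largest number of symbols prescribed by those events.

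We use two rules. A nonnegative function of $n$ symbols is a combination of this kind of degree $n$. Products of such combinations are again of this kind, and their degrees add.

For a key $\sigma=\sigma_t$ with true value $\sigma^\star=\sigma_t^\star$, put

$$\chi_j:=\mathbf 1[h_j(\sigma)=h_j(\sigma^\star)],\qquad u:=\frac1B\sum_j\chi_j,\qquad e:=u^p,\qquad\Delta:=1-e .$$

Also put $\rho:=\rho(\sigma,\sigma^\star)$ and $D_{a,y}:=\mathbf 1[\sigma(a,y)\ne\sigma^\star(a,y)]$. We write $e_t,\Delta_t,\rho_t$ when the time matters.

The function $e$ is a low-degree substitute for the indicator of $\sigma=\sigma^\star$. It is the average of $\chi_{j^1}\cdots\chi_{j^p}$ over all tuples, so $e\succeq0$ and $\Delta\succeq0$ with degree $p\ell$. The next two lemmas are proved in Appendices A.4 and A.5.

**Lemma 5** *The inequalities*

$$\Delta u\preceq\beta\Delta,\qquad\Delta e\preceq\beta^p\Delta \tag{8}$$

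*hold with degree at most $3p\ell$. The inequalities*

$$1-u\preceq\Delta,\qquad D_{a,y}\preceq q\Delta,\qquad B^{-1}\Delta\preceq\rho\preceq\Gamma\Delta \tag{9}$$

*hold with degree at most $p\ell$.*

Put $\gamma_l:=B^{-3}(2q^k)^l$, $\kappa_0:=1$ and $\kappa_{l+1}:=\kappa_l-B\gamma_l$. Since $q^{kr}=B$, we have $B\gamma_l\le2^r/B$ for $l\le r$. Hence $\kappa_l\in[1/2,1]$ for large $q$.

For an interval $I=[t,t']$ of height $l$, define

$$G_I:=\gamma_l\Delta_t-\kappa_l\,e_t\Delta_{t'} .$$

This function bounds the slack that a path creates inside $I$. The slack is tiny if the path enters $I$ with a wrong key. It is negative if the path enters with the right key and leaves with a wrong one.

**Lemma 6** *For each leaf $I=[t,t+1]$,*

$$\Phi_I:=B\,e_t(\Gamma\rho_t-\rho_{t+1})\preceq G_I. \tag{10}$$

*For every other interval $I$, with $\chi_j$ evaluated at its first key,*

$$\sum_{j=0}^{B-1}\chi_jG_{I^j}\preceq G_I. \tag{11}$$

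Summing these inequalities over the tree shows that approximate solutions reveal the last pointer.

**Lemma 7** *There is an absolute constant $C_0$ with the following property. The instance has at most $(TB^{C_0c})^2$ blocks, and if $\varepsilon\le(TB^{C_0c})^{-1}$, then $\sigma_T^\star$ can be computed from any $\varepsilon$-solution without knowing $g_A$ or $g_B$.*

*Proof* Let $R_I\succeq0$ be the right-hand side minus the left-hand side of (10) or (11). Let $\omega_I:=\mathbf 1[\operatorname{ad}_I(\pi)=\operatorname{ad}_I(\pi^\star)]$. By (7), $\omega_{I^j}=\omega_I\chi_j$, so the sum of the $\omega_IR_I$ telescopes. On paths with $\sigma_0=0$ we have $\Delta_0=0$ and $e_0=1$. Therefore

$$-\kappa_r\Delta_T=G_{[0,T]}=\sum_{I\text{ leaf}}\omega_I\Phi_I+\sum_I\omega_IR_I. \tag{12}$$

For a leaf, $\omega_I\Phi_I$ equals $B^{1-p}\sum_i\varphi_{\sigma_t^\star,\sigma_{t+1}^\star}(x_i^\pi)$, where $i$ runs over the $B^p$ private blocks used by $\pi^\star$ at that leaf. Each $\omega_IR_I$ is a nonnegative combination of public coordinates of $x^\pi$.

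Fix a symbol position $(a,y)$. For $w\in\mathbb F_q$, let $\xi_w$ be the public coordinate of the root for the event $\sigma_T(a,y)=w$. If $w\ne\sigma_T^\star(a,y)$, then $\xi_w\preceq q\Delta_T$ by (9). Together with (12), this gives a vector $\zeta$ such that

$$\xi_w(x)+\langle\zeta,x\rangle=0\ \text{ on }\mathcal A,\qquad\langle\zeta,x\rangle\ge0\ \text{ on }\prod_i\mathcal X_i .$$

We may discard empty events. Each remaining coefficient in a nonnegative combination is at most the maximum of the function represented. The entries of $\zeta$ are thus at most $B^{O(c)}$ in absolute value. They are supported on the true addresses, so $\|\zeta\|\le\sqrt TB^{O(c)}$.

If $x$ is an $\varepsilon$-solution, then $x':=\bar Rx$ lies in $\prod_i\mathcal X_i$ and within $\bar R\varepsilon$ of $\mathcal A$. For $C_0$ large enough, every wrong $w$ has

$$\xi_w(x')\le(1+\|\zeta\|)\bar R\varepsilon\le1/(4q).$$

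Since $\sum_w\xi_w=1$ on $\mathcal A$, we also have $\sum_w\xi_w(x')\ge3/4$. The true value is therefore the unique $w$ with $\xi_w(x')\ge1/2$. This recovers every symbol of $\sigma_T^\star$. □

## 5 The lower complexity bound

### 5.1 The main theorem

**Theorem 2** *There is an absolute constant $C$ such that the following holds. Fix integers $a\ge1$ and $d\ge Ca$, and let $L:=\min\{1/\varepsilon,\sqrt N\}$ be sufficiently large. Every randomized $L^a$-bit protocol that finds an $\varepsilon$-solution of (1) under Assumption A.1 needs at least*

$$L^{1-Ca/d}$$

*rounds. Every randomized proximal method, even with exact real arithmetic, needs at least $L^{1-C/d}$ rounds. Both claims hold for instances with $\mathcal K=\{0\}$, a zero objective and polyhedral cones $\mathcal X_i$.*

*Proof* Take $r:=\lfloor(d-3)/2\rfloor$ and $c:=4(a+4)$. For $C$ large, $r\ge2C_0c$. Let $q$ be the largest prime with $TB^{C_0c}\le L$. By Bertrand's postulate, $T$ is at least $L^{r/(r+C_0c)}$ times a positive constant depending on $a$ and $d$. For large $L$, it follows that $T\ge\sqrt L$ and $T/2\ge L^{1-Ca/d}$. Pad the instance to $N$ blocks with public blocks fixed at zero.

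Suppose that a protocol uses fewer than $T/2$ rounds. Alice simulates the private agents with even $t$, and Bob those with odd $t$. Both simulate the coordinator and the public agents, using public coins. Each round costs one message from each player.

They exchange fewer than $T$ messages, and at most

$$L\cdot L^2\cdot L^a<L^{c/4}\le T^{c/2}=\sqrt M$$

bits. By Lemma 7, they recover $\sigma_T^\star$ with probability at least $2/3$. This contradicts (F3).

For a proximal method, the answer to a query $u$ is the projection $x$ of $u$ onto $\mathcal C_{g_t}$. By Carathéodory's theorem, $u-x$ is a nonnegative combination of at most $d$ active outer normals. Thus $x$ is also the projection onto the intersection of the corresponding halfspaces. The agent can name these with $O(d\log M)\le L$ bits, from which the coordinator recovers $x$ exactly. The case $a=1$ applies. □

### 5.2 Consequences

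Theorems 1 and 2 give (2). Since the complexity is nondecreasing in $d$, they also give the following statement.

**Corollary 1** *Let $\varepsilon\le N^{-1/2}$ and $\log(1/\varepsilon)=N^{o(1)}$. For every sufficiently large fixed $d$, the proximal round complexity is $N^{1/2-\Theta(1/d)}$. If $d=d(N)\to\infty$, then every proximal method, and every protocol with messages of polynomial length, needs $N^{1/2-o(1)}$ rounds.*

The same instances limit multi-pass algorithms. They have polynomially many private inequalities, each with at most $d$ variables and integer coefficients of polynomial size.

**Corollary 2** *Suppose that the equations and sign constraints are fixed in advance, and the private inequalities arrive in a stream. For fixed $a\ge1$ and $d$ at least a large constant times $a$, computing a feasible point with $N^a$ bits of memory requires $N^{1/2-O(a/d)}$ passes.*

*Proof* Put Alice's inequalities before Bob's. Each pass is simulated by sending the memory contents twice. Now argue as in Theorem 2, with $L=\sqrt N$ and $2a$ in place of $a$. □

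## A Appendix: Proofs of the technical lemmas

### A.1 The proof of Lemma 1: Reduction to feasibility

Pad all blocks to dimension $d$. Put $\gamma:=\varepsilon/3$ and $s:=-A^Ty^\star$, and let

$$f_{i,\gamma}(u):=\min_x\Big\{f_i(x)+\tfrac1{2\gamma}\|x-u\|^2\Big\}.$$

One proximal call gives the value and the gradient of $f_{i,\gamma}$. The gradient is $1/\gamma$-Lipschitz and equals $s_i$ at $x_i^\star+\gamma s_i$. Hence $\psi_i:=\frac\gamma5(f_{i,\gamma}-f_{i,\gamma}(0))$ is $1$-Lipschitz on $2\mathbb B$.

For a level $\nu$, define

$$\begin{aligned}Z_i&:=\{(u,v):\|u\|\le2,\ |v|\le2,\ \psi_i(u)\le v+2\eta\},\\ V&:=\Big\{(u_i,v_i)_{i\le N}:\|u\|\le1,\ |v_i|\le1,\ Au-b\in\mathcal K,\ \sum_iv_i\le\nu\Big\}.\end{aligned}$$

One proximal call implements the separation oracle of $Z_i$. Let $\nu^\star:=\sum_i\psi_i(x_i^\star)\in[-N,N]$. If $\nu\ge\nu^\star$, the hypothesis of (FP) holds with $z_i^\star=(x_i^\star,\psi_i(x_i^\star))$. Any solution of (FP) then satisfies

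$$\sum_i\psi_i(u_i)\le\nu+6N\eta .$$

Run the solver for at most $R$ rounds. Accept $\nu$ if it returns a point of $V$ satisfying this inequality, which takes one more round to check. Every $\nu\ge\nu^\star$ is accepted. Bisection on $[-N,N]$ therefore finds an accepted $\nu\le\nu^\star+N\eta$ in $O(\log(1/\eta))$ trials. Its point satisfies $Au-b\in\mathcal K$ and

$$\sum_if_{i,\gamma}(u_i)\le f^\star+35N\eta/\gamma=f^\star+\gamma .$$

Let $x:=\operatorname{prox}_{\gamma f}(u)$ and $\theta:=\|x-u\|$. Assumption A.1 gives $\langle s,u-x^\star\rangle\ge0$, so

$$f^\star-\theta\le f^\star+\langle s,x-x^\star\rangle\le f(x)\le f^\star+\gamma-\theta^2/(2\gamma).$$

Thus $\theta\le3\gamma=\varepsilon$, and $x$ is an $\varepsilon$-solution. □

### A.2 The proof of Lemma 2: Learning a block

Write $|u|:=\|(0,u)\|_{U_i}$. For each power of two $\varrho\in[2,8N]$, choose a maximal $\delta\varrho$-separated subset of $\{y:\|\hat y\|_{U_i}\le\varrho\}$ in this norm. The set has diameter at most $2\varrho$, so a volume comparison gives at most $(1+4/\delta)^D$ points.

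Each chosen point $y_0$ defines a cell

$$\mathcal C:=y_0+\{u:|u|\le\delta\varrho\}+\eta\mathbb B .$$

Start from $Q_i=3\mathbb B$ and process the cells in turn. For each cell, repeatedly query the centroid of $\mathcal C\cap Q_i$ and add the cut to $Q_i$. Stop when a query lies in $Z_i$, or when $\operatorname{vol}(\mathcal C\cap Q_i)<\operatorname{vol}(\frac\eta2\mathbb B)$. By (F2), each of the $O(\delta^{-D}\Lambda)$ cells takes $O(\Lambda)$ calls.

Now let $y$ be as in the lemma, and choose $\varrho\in[2\lambda,4\lambda]$. Some $y_0$ has $|y-y_0|\le\delta\varrho$. Its cell and $Q_i$ both contain $y+\frac\eta2\mathbb B$, so the search in that cell ended at a point $z\in Z_i\cap\mathcal C$. Hence

$$F(y)\ge F(z)-2\delta\varrho\,s_{U_i}(F)-\eta\ge-8\delta\lambda\,s_{U_i}(F)-\eta.\qquad\square$$

### A.3 The proof of Lemma 3: Control of the weights

*Step 1: Convexity.* Let $\Psi(\lambda,z):=\lambda\phi_Q(z)+(2D+1)\lambda\ln\lambda$. By (F1), its second derivative in a direction $(\mu,u)$ is

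$$\lambda\|u\|_z^2+2\mu\langle\nabla\phi_Q(z),u\rangle+(2D+1)\frac{\mu^2}\lambda\ \ge\ \frac\lambda2\Big(\|u\|_z^2+\frac{\mu^2}{\lambda^2}\Big).$$

So $\Psi$ is convex. For another point $(\lambda',z')$, put $R^2:=\|z'-z\|_z^2+(\lambda'/\lambda-1)^2$.

If $R\le1/2$, then (F1) bounds the second derivative along the segment from below by $\lambda R^2/16$. If $R>1/2$, apply this bound to the part of the segment of length $1/2$ and use convexity. In both cases the Bregman distance $\mathcal D$ of $\Psi$ from $(\lambda,z)$ to $(\lambda',z')$ satisfies

$$\mathcal D\ge\frac\lambda{64}\min\{R,R^2\}. \tag{13}$$

*Step 2: A cut raises the optimal value.* Each master problem is feasible, since it admits $z^\star$ with $\lambda_i^\star:=\max\{w_i,\|\hat z_i^\star\|_{U_i}\}$. Let $m_t\ge0$ be its optimal value. We also define $m_{T+1}$, using the final data. Primes will denote iteration $t+1$.

The feasible sets shrink with $t$. First-order optimality at iteration $t$ therefore gives

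$$m_{t+1}-m_t\ge\sum_i\Big[\mathcal D_i+\lambda_i'\big(\phi_{Q_i'}(z_i')-\phi_{Q_i}(z_i')\big)\Big].$$

All terms are nonnegative. We claim that each $i\in J_t$ contributes at least $\tau^2\lambda_i^t/64$. If $R_i\ge\tau$, this follows from (13).

Otherwise $\lambda_i'\ge\lambda_i^t/2$, and some queried point $y\notin Q_i'$ has $\|y-z_i'\|_{i,t}\le2\tau$. Put $P:=(Q_i-z_i')^\circ$ and $P':=(Q_i'-z_i')^\circ\supseteq P$. Measure both in the norm dual to $\|\cdot\|_{i,t}$.

By (F1), $P$ lies in the ball of radius $2$. Since $y\notin Q_i'$, the set $P'$ contains a vector $s$ of norm at least $1/(2\tau)$. Thus $P'$ contains $\frac12P+\frac12[0,s]$. Translates of $\frac12P$ at spacing $3$ along this segment are disjoint, and there are at least $1/(12\tau)=3\cdot2^D$ of them.

It follows that $\operatorname{vol}P'\ge3\operatorname{vol}P$. The barrier increases by at least $1$, which proves the claim. Consequently,

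$$m_{t+1}\ge\frac{\tau^2}{64}S_t,\qquad S_t:=\sum_{t'\le t}\sum_{i\in J_{t'}}\lambda_i^{t'}. \tag{14}$$

*Step 3: The weights stay small.* We show $\alpha S_t\le N$ by induction, starting from $S_0=0$. Suppose that it holds for $t-1$. At iteration $t$, we then have $\sum_iw_i=N+\alpha S_{t-1}\le2N$.

The objective increases in each $\lambda_i$, so $\lambda_i^t=\max\{w_i,\|\hat z_i^t\|_{U_i}\}$. Hence $\lambda_i^t\le2N$ and $\sum_i\lambda_i^t\le3N$. After the update, $\sum_iw_i\le5N$ and $\sum_i\lambda_i^\star\le6N$. Both before and after the update, the objective at $(\lambda^\star,z^\star)$ is therefore at most

$$6(3D+1)N\Lambda=\frac{\tau^2N}{64\alpha}. \tag{15}$$

With (14), this gives $\alpha S_t\le N$ and proves (a).

Each time $i\in J_t$, the weight $w_i$ grows by a factor of at least $1+\alpha$. It never exceeds $2N$, which proves (b).

*Step 4: The solution is close in the local norms.* Compare $(\lambda^t,z^t)$ with $(\lambda^\star,z^\star)$, using optimality, (13) and (15). Since $R\le1+\min\{R,R^2\}$ and $\lambda_i^t\ge1$, we get

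$$\sum_i\|z_i^\star-z_i^t\|_{i,t}\le N+\tau^2N/\alpha .$$

The definition of $W_i^t$ gives

$$\|\hat z_i^\star\|_{W_i^t}\le1+\frac{\sqrt D}\tau\|z_i^\star-z_i^t\|_{i,t}+\|\hat z_i^\star\|_{U_i}+\|\hat z_i^t\|_{U_i}.$$

The sum over $i$ is at most $N(3+\sqrt D/\tau+\sqrt D\tau/\alpha)\le N/\alpha$. This proves (c). □

### A.4 The proof of Lemma 5: Inequalities for one key

Let $\theta:=\sigma-\sigma^\star$, and let $u_a$ be the fraction of $y\in\mathbb F_q$ with $\theta(a,y)=0$. Then $u=\prod_{a=1}^\ell u_a$. Each $u_a$ is an average of indicators of degree one. It is also a function of $k$ symbols, by interpolation in $Y$.

We first prove that

$$(1-u)(\beta-u)\succeq0\quad\text{with degree at most }4\ell. \tag{16}$$

The function $1-u$ is the average of the $1-\chi_j$. Each $1-\chi_j$ is a sum of indicators of events that prescribe $h_j(\sigma)$ with some wrong symbol, say at $(a_0,y_0)$. Refine each event by also prescribing $\sigma(a,y_0)$ for all $a\le\ell$. It suffices to prove $\mathbf 1_{\mathcal E}(\beta-u)\succeq0$ for each nonempty refined event $\mathcal E$.

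On $\mathcal E$, the polynomial $\theta(\cdot,y_0)$ is nonzero. So there is a set $S$, determined by $\mathcal E$, of at least $\ell-k+1$ indices $a$ with $\theta(a,y_0)\ne0$. For these indices $\theta(a,\cdot)$ is nonzero, and $u_a\le k/q$ on $\mathcal E$.

Put $\beta_a:=k/q$ for $a\in S$, and $\beta_a:=1$ otherwise. Since $q\ge k^\ell$, we have $\prod_a\beta_a\le q^{k-\ell}=\beta$. Moreover,

$$\mathbf 1_{\mathcal E}\Big(\prod_a\beta_a-\prod_au_a\Big)=\sum_a\big[\mathbf 1_{\mathcal E}(\beta_a-u_a)\big]\prod_{a'<a}u_{a'}\prod_{a'>a}\beta_{a'} .$$

Each bracket is a nonnegative function of at most $2\ell+k$ symbols. The remaining factor has degree at most $\ell$. This proves (16).

Multiplying (16) by $1+u+\dots+u^{p-1}$ gives $\Delta(\beta-u)\succeq0$. Multiplying again by $\sum_{i<p}\beta^iu^{p-1-i}$ gives $\Delta(\beta^p-e)\succeq0$. The degree is at most $(2p+2)\ell$, which proves (8).

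For (9), first note that $\Delta-(1-u)=u(1-u^{p-1})\succeq0$. Next, $D_{a,y}\le1-\chi_j$ whenever $j_a=y$. Averaging over $j$ gives $D_{a,y}\preceq q(1-u)\preceq q\Delta$.

Let $\bar D$ be the sum of the $D_{a,y}$ over $a,y\in\{1,\dots,k\}$. Each coordinate of $\iota$ depends on $c\ell$ symbols. Comparing one coordinate at a time gives

$$\bar D/(c\ell)\preceq\rho\preceq B^{2c}\bar D .$$

Hence $\rho\preceq B^{2c}k^2q\Delta\preceq\Gamma\Delta$.

Conversely, union bounds give $\Delta\preceq p(1-u)$ and $1-\chi_j\preceq\sum_aD_{a,j_a}$. Interpolation in $Y$ and then in $X$ gives

$$D_{a,y}\preceq\sum_{y'=1}^kD_{a,y'}\preceq\bar D,$$

where each use of interpolation involves at most $k+1$ symbols. Thus $\Delta\preceq p\ell\bar D\preceq pc\ell^2\rho\preceq B\rho$. All these inequalities have degree at most $p\ell$. □

### A.5 The proof of Lemma 6: Inequalities along the tree

Note that $\beta^p\le B^{-4c-6}$. For a leaf, (9) and then (8) give

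$$\Phi_I\preceq B\Gamma^2e_t\Delta_t-e_t\Delta_{t+1}\preceq B\Gamma^2\beta^p\Delta_t-e_t\Delta_{t+1}\preceq G_I .$$

Now let $I$ have height $l+1$. Number its boundary keys $0,\dots,B$, and write $\gamma:=\gamma_l$ and $\kappa:=\kappa_l$. The functions $\chi_j$ and $u$ refer to key $0$. Put

$$S:=\sum_{j<B}\chi_j\big(\gamma\Delta_j-\kappa e_j\Delta_{j+1}\big),\qquad P:=\sum_{j<B}e_j\Delta_{j+1}.$$

The left-hand side of (11) is $S=\Delta_0S+e_0S$. We bound the two parts separately.

*A wrong first key reaches few children at their true addresses.* We have $S\preceq\gamma\sum_j\chi_j=\gamma Bu$. By (8),

$$\Delta_0S\preceq\gamma B\beta\Delta_0=\gamma q^k\Delta_0. \tag{17}$$

*With the right first key, leaving the true path costs more than later collisions gain.* The identity $\Delta_j+e_j\Delta_{j+1}-\Delta_{j+1}=\Delta_je_{j+1}$ shows that $\Delta_j\preceq\Delta_0+P$ for all $j\le B$. Also $1-e_j\Delta_{j+1}=\Delta_j+e_je_{j+1}\succeq0$, and $\sum_j(1-\chi_j)\preceq B\Delta_0$ by (9). Therefore

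$$\begin{aligned}S&\preceq\gamma B(\Delta_0+P)-\kappa P+\sum_j(1-\chi_j)\\&\preceq(\gamma B+B)\Delta_0-\kappa_{l+1}P\\&\preceq3B\Delta_0-\kappa_{l+1}\Delta_B .\end{aligned}$$

Multiplying by $e_0$ and using (8), we obtain

$$e_0S\preceq3B\beta^p\Delta_0-\kappa_{l+1}e_0\Delta_B. \tag{18}$$

Since $3B\beta^p\le\gamma q^k$, adding (17) and (18) gives (11).

Every event used involves only the keys $0$, $j$ and $j+1$ for some $j$, and at most $(3p+1)\ell$ symbols. So all of them are local events of $I$. □
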